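# Universal Change Detection in $K$-Armed Sub-Gaussian Bandits: The First-Order Price in Latency Is $2-1/K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied for a $K$-armed bandit in which one adaptively chosen arm is observed at each step. The rewards are sub-Gaussian with known parameter and unknown means. Delay is measured by the *latency*, the time within which a change is detected with probability $1-\delta_{\rm D}$. The horizon $T$ tends to infinity with $K$ and the mean shifts fixed, the false alarm level is $T^{-p}$, $\delta_{\rm D}=T^{-q}$, and the pre-change window grows faster than $\log T$. The benchmark is an oracle that is told $\delta_{\rm D}$ and lower bounds on the shifts, but not which arm carries which shift. A detector that is told neither is shown to have, to first order, at most $2-1/K$ times the oracle's latency, for every vector of shifts and every $q>0$. No detector has a smaller factor. In comparison, round-robin sampling loses a factor of at least $K$ in the worst case.

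## I. Introduction

Many algorithms for piecewise stationary (PS) bandits restart when a change detector raises an alarm [4], [5]. Their analysis needs the detection delay to be short with very high probability. For this purpose, Huang and Veeravalli [1]–[3] studied the *latency*, which is the worst-case $(1-\delta_{\rm D})$-quantile of the delay, under a bound $\delta_{\rm F}$ on the probability of false alarm over a horizon $T$. For a single stream of $\sigma^2$-sub-Gaussian observations with known pre-change mean, Theorem 1 of [1] bounds the latency of a generalized likelihood ratio (GLR) test by

$$\left\lceil\frac{2\sigma^2}{\Delta^2}\Big(\sqrt{\beta}+\sqrt{\log(2/\delta_{\rm D})}\Big)^2\right\rceil,\qquad \beta=\mathcal O(\log(T/\delta_{\rm F})),$$

where $\Delta$ is the change gap. The test uses neither $\Delta$ nor $\delta_{\rm D}$, so a single test obeys the bound for all gaps and all levels. We call this *universality*.

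In a bandit, such a test is run on each of $K$ arms, and the exploration steps are shared by round robin [4], [5]. This multiplies the bound by $K$. We ask how much of this factor can be removed by choosing the arms adaptively, while retaining universality.

Adaptive sampling for change detection has been studied in [6]–[10]. There the delay is measured by its expectation, and first-order optimality is possible without knowing the post-change parameter [8]. We show that the answer for the latency is different. In the regime stated in the abstract, the best universal detector is slower than the oracle by a worst-case factor of exactly $2-1/K$. Moreover, for $K\ge2$, a detector whose typical delay is first-order optimal for even one gap loses an unbounded factor. The closest phenomenon that we know of is in fixed-budget best-arm identification, where not knowing the instance costs a factor of order $\log K$ [11], [12]. Here the cost is below two, and can be determined exactly.

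Section II sets up the problem. Section III bounds the oracle's latency from below. Section IV constructs the detector, and Section V shows that its factor cannot be improved. Section VI concludes, and the longer proofs are in the appendices.

## II. Problem Formulation

At step $n$, the agent chooses an arm $A_n\in\{1,\dots,K\}$, using past observations and independent randomization, and observes $X_n$. Given the past and $A_n=a$,

$$X_n\sim\begin{cases}f_{0,a},& n<\nu\\ f_{1,a},& n\ge\nu.\end{cases}$$

Each $f_{i,a}$ is $\sigma^2$-sub-Gaussian about its mean $\mu_{i,a}$, and only $\sigma$ is known. As in [1], the change-point satisfies $\nu>m$, where $m$ is the length of a pre-change window. In a PS bandit algorithm, the steps here correspond to the exploration steps.

A *change detector* consists of a sampling rule and a stopping time $\tau$. For convenience, sampling continues after $\tau$. We write $\mathbb P_\nu$ for the law with change-point $\nu$, and $\mathbb P_\infty$ for the law with no change. A detector is *valid* if $\mathbb P_\infty(\tau\le T)\le\delta_{\rm F}$ for all pre-change distributions.

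A *gap profile* is a vector $\boldsymbol\Delta$ with $\Delta_1\ge\dots\ge\Delta_K\ge0$ and $\Delta_1>0$. Let $\mathcal E(\boldsymbol\Delta)$ be the set of environments whose arms can be labeled so that $|\mu_{1,a}-\mu_{0,a}|\ge\Delta_a$ for all $a$. A scalar $\Delta$ stands for the profile $(\Delta,0,\dots,0)$. Thus $\mathcal E(\Delta)$ is the class used in [5], in which some arm moves by at least $\Delta$.

The *latency* $d(\boldsymbol\Delta,\delta_{\rm D})$ of a detector is the smallest positive integer $d$ such that, throughout $\mathcal E(\boldsymbol\Delta)$,

$$\mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\rm D}\qquad\forall\,\nu\in\{m+1,\dots,T-d\}.\tag{1}$$

If (1) holds for $d$, it holds for all larger integers.

The regret analyses in [4], [5] use polynomially small error probabilities. Accordingly, all asymptotic statements refer to fixed $K$, $\sigma$ and $p>0$, with

$$T\to\infty,\qquad\delta_{\rm F}=T^{-p},\qquad m/\log T\to\infty,\qquad m\le T/2.\tag{2}$$

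A *procedure* $\pi$ is a sequence of valid detectors, one for each $T$. For $q>0$, define

$$\bar d(\pi;\boldsymbol\Delta,q):=\limsup_{T\to\infty}\frac{d(\boldsymbol\Delta,T^{-q})}{\log T},\qquad \bar d^*(\boldsymbol\Delta,q):=\inf_\pi\bar d(\pi;\boldsymbol\Delta,q).$$

The infimum is taken separately for each $(\boldsymbol\Delta,q)$, so $\bar d^*$ is the latency of an oracle that knows both. Our goal is to minimize the *competitive ratio*

$$r(\pi):=\sup_{\boldsymbol\Delta,\,q>0}\frac{\bar d(\pi;\boldsymbol\Delta,q)}{\bar d^*(\boldsymbol\Delta,q)}.\tag{3}$$

Property 1 of [1] asks for a latency that is linear in $\log T$, $\log(1/\delta_{\rm F})$ and $\log(1/\delta_{\rm D})$. We use the following version, which records the constants and the dependence on the gap.

**Property 1.** *With constants $c_{\rm F},c_{\rm D}>0$, for all $\Delta,q>0$,*

$$\bar d(\pi;\Delta,q)\le\frac{2\sigma^2}{\Delta^2}\big(c_{\rm F}(1+p)+c_{\rm D}q\big).$$

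## III. Lower Bound with Known Gaps and Latency Level

For $u\ge0$ and $v>0$, let $D_{\boldsymbol\Delta}(u,v)$ be the unique $t>0$ such that

$$\sum_{a=1}^K\Big(\Delta_a\sqrt{t/(2\sigma^2)}-\sqrt u\Big)_+^2=v.\tag{4}$$

This function is continuous, and $D_{\boldsymbol\Delta}(cu,cv)=cD_{\boldsymbol\Delta}(u,v)$ for $c>0$. Call a profile *flat* if $s$ of its entries equal $\Delta$ and the others are zero. For a flat profile,

$$D_{\boldsymbol\Delta}(u,v)=\frac{2\sigma^2}{\Delta^2}\big(\sqrt u+\sqrt{v/s}\big)^2.\tag{5}$$

The following theorem is proved in Appendix A. Its proof uses only the pre-change law $\mathcal N(0,\sigma^2)$, so it also applies to detectors that know this law.

**Theorem 1** (Lower bound for all detectors). *Let $\delta_{\rm F}\le1/4$ and $\delta_{\rm D}<1/(2K)$. Consider a valid detector with latency $d=d(\boldsymbol\Delta,\delta_{\rm D})\le T-m-1$, and let $J=\lfloor(T-m-1)/d\rfloor$. Then $d\ge D_{\boldsymbol\Delta}(u,v)$, where*

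$$u=\Big(\sqrt{\log(J/\delta_{\rm F})}-\sqrt{\log4}\Big)^2,\qquad v=K\Big(\sqrt{\log(1/\delta_{\rm D})}-\sqrt{\log(2K)}\Big)^2.$$

Along any sequence with $d=\mathcal O(\log T)$, we have $\log J\sim\log T$. Hence

$$\bar d^*(\boldsymbol\Delta,q)\ge D_{\boldsymbol\Delta}(1+p,\,Kq).\tag{6}$$

The number of arms multiplies only the late detection exponent in (6). Under round-robin sampling it also multiplies the false alarm exponent. Specifically, Appendix A shows that every round-robin procedure satisfies

$$\bar d(\pi;\Delta,q)\ge\frac{2\sigma^2}{\Delta^2}K(1+p).\tag{7}$$

## IV. Change Detector with Unknown Gaps and Latency Level

Our detector reserves a share $\rho$ of the pulls for each arm. It divides the remaining pulls according to the evidence of a change that each arm has produced.

The parameters are $\rho\in(0,1/K]$, an integer $L\ge K$, and a number $h$ with $\sqrt h\ge\sqrt{K\omega}+\sqrt2$, where $\omega:=\log(2eL)$. Let $g:=(\sqrt h-\sqrt{K\omega})^2\ge2$, and assume $m\ge K$.

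*Pre-change window.* Sample by round robin for $m$ steps. Let $\hat\mu_a$ be the mean of the first $M=\lfloor m/K\rfloor$ samples of arm $a$, and define

$$\varepsilon(\delta):=\sigma\sqrt{2\log(4K/\delta)/M}.$$

*Sampling rule.* The remaining steps are divided into cycles, each beginning with one pull of every arm. Let $N_a$ be the number of pulls of arm $a$ so far in the current cycle, and let $\bar X_{a,n}$ be the mean of the first $n$ of these samples. Define the evidence and the weight of arm $a$ by

$$G_a:=\max_{1\le n\le N_a}\frac{n}{2\sigma^2}\Big(|\bar X_{a,n}-\hat\mu_a|-\varepsilon(\delta_{\rm F})\Big)_+^2,\qquad W_a:=\rho+(1-K\rho)\frac{G_a}{h}.\tag{8}$$

After the $K$-th pull of the cycle, and after each later pull, proceed as follows:

1. If $\sum_aG_a\ge h$, the cycle ends as a *success*.
2. Otherwise, if the cycle has lasted $L$ steps, it ends as a *failure*.
3. Otherwise, pull an arm that maximizes $W_a/N_a$.

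Indices of the form weight divided by count are used for estimating means in [15], and we borrow the idea of examining each arm's last pull from that literature.

*Stopping rule.* Let $S_k$ be the indicator that cycle $k$ is a success. We apply a CuSum test with a time-varying threshold, as in [2], to these indicators. With $C_0=0$, let

$$C_k:=\max\{C_{k-1},0\}+gS_k-1,\qquad\beta(k):=\log\frac{4k\log^2(ek)}{\delta_{\rm F}}.\tag{9}$$

Then $\tau$ is the last step of the first cycle $k$ with $C_k\ge\beta(k)$.

The detector does not use $T$, $\boldsymbol\Delta$ or $\delta_{\rm D}$. Its performance is given by the next theorem, which is proved in Appendix B.

**Theorem 2** (Finite-horizon guarantee). *The detector satisfies $\mathbb P_\infty(\tau<\infty)\le\delta_{\rm F}$. Given $T$, $\boldsymbol\Delta$, $\delta_{\rm D}\in(0,1)$ and a positive integer $d$, define*

$$\bar N=\Big\lceil\frac{\beta(T)}{g-1}+\frac{2d}{L}\Big\rceil,\qquad t=d-2L-K\bar N,\qquad u=h\bar N,$$

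$$v=\Big(\sqrt{\log(2/\delta_{\rm D})}+\sqrt{K\bar N\omega}\Big)^2,\qquad\tilde\Delta_a=\big(\Delta_a-\varepsilon(\delta_{\rm F})-\varepsilon(\delta_{\rm D})\big)_+.$$

*Then $d(\boldsymbol\Delta,\delta_{\rm D})\le d$, provided that $t>0$ and either*

$$\sum_a\bigg(\tilde\Delta_a\sqrt{\frac{t}{2\sigma^2}}-\sqrt{\frac{u}{1-(K-1)\rho}}\bigg)_+^2\ge\frac v\rho\tag{10}$$

*or $\rho<1/K$ and*

$$\sum_a\bigg(\frac{\tilde\Delta_a^2t}{2\sigma^2}-\frac{u}{1-K\rho}\bigg)_+\ge\frac v\rho.\tag{11}$$

Let $\pi_\rho$ be the procedure with $h=(\log(1/\delta_{\rm F}))^{1/2}$ and $L=\lceil(\log(1/\delta_{\rm F}))^{3/4}\rceil$. These parameters are admissible for all large $T$. For the remaining $T$, let the detector never stop.

**Corollary 1.** *In the regime (2), for every profile and every $q>0$,*

$$\bar d(\pi_\rho;\boldsymbol\Delta,q)\le D_{\boldsymbol\Delta}\Big(\frac{1+p}{1-(K-1)\rho},\ \frac q\rho\Big).\tag{12}$$

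*If $\rho<1/K$ and the profile is flat, then also*

$$\bar d(\pi_\rho;\boldsymbol\Delta,q)\le\frac{2\sigma^2}{\Delta^2}\Big(\frac{1+p}{1-K\rho}+\frac{q}{s\rho}\Big).\tag{13}$$

*Proof.* Fix $\kappa$ larger than the right side of (12), and take $d=\lceil\kappa\log T\rceil$. We have $g\sim h$, $\beta(T)\sim(1+p)\log T$ and $d/L=\mathcal O((\log T)^{1/4})$. Therefore $\bar N\sim\beta(T)/h=\mathcal O(\sqrt{\log T})$, and

$$t\sim\kappa\log T,\qquad u\sim(1+p)\log T,\qquad v\sim q\log T.$$

Also $\tilde\Delta_a\to\Delta_a$, since $m/\log T\to\infty$. After division by $\log T$, the right side of (10) tends to $q/\rho$, and by (4) the left side tends to a larger number. So (10) holds for large $T$, which gives (12). The same argument with (11) gives (13). ∎

**Corollary 2.** *In the regime (2), the oracle's latency for a flat profile is*

$$\bar d^*(\boldsymbol\Delta,q)=\frac{2\sigma^2}{\Delta^2}\Big(\sqrt{1+p}+\sqrt{Kq/s}\Big)^2.\tag{14}$$

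*Furthermore, some procedure satisfies Property 1 if and only if $1/c_{\rm F}+K/c_{\rm D}\le1$.*

*Proof.* The lower bound in (14) follows from (5) and (6). The upper bound is (13) with $K\rho=\sqrt{Kq/s}\,/(\sqrt{1+p}+\sqrt{Kq/s})$.

If $1/c_{\rm F}+K/c_{\rm D}\le1$, then Property 1 follows from (13) with $s=1$ and $\rho=1/c_{\rm D}$. Conversely, Property 1 and (14) give

$$(\sqrt{1+p}+\sqrt{Kq})^2\le c_{\rm F}(1+p)+c_{\rm D}q\qquad\forall\,q>0.$$

Choosing $\sqrt{Kq/(1+p)}=Kc_{\rm F}/c_{\rm D}$ yields $1/c_{\rm F}+K/c_{\rm D}\le1$. ∎

Letting $q\to0$ in (7) and (14) shows that every round-robin procedure has $r(\pi)\ge K$.

## V. The Price of Universality

The value of $\rho$ that attains (14) depends on $q$. We now show that some such dependence is unavoidable. To confirm a small change quickly, a detector must concentrate on the changed arm. While it does so, it can overlook a much larger change on another arm. The proof of the following theorem is in Appendix C.

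**Theorem 3** (Trade-off between typical and rare delays). *Let $K\ge2$, and let $\pi$ be any procedure in the regime (2). Suppose that there are positive constants $c_{\rm F},c_{\rm D},C$ and $\Delta_0$ such that*

*(i)* $\displaystyle\limsup_{T\to\infty}\frac{d(\Delta_0,1/4)}{\log T}\le\frac{2\sigma^2}{\Delta_0^2}\,c_{\rm F}(1+p)$, *and*

*(ii)* $\displaystyle\bar d(\pi;\Delta,q)\le\frac{2\sigma^2}{\Delta^2}\big(\sqrt C+\sqrt{c_{\rm D}q}\big)^2$ *for all* $\Delta,q>0$.

*Then*

$$\frac1{c_{\rm F}}+\frac{K-1}{c_{\rm D}}\le1.\tag{15}$$

In particular, $c_{\rm F}>1$. Property 1 implies (ii), and by (14) so does $r(\pi)<\infty$. Hence a procedure whose typical delay is first-order optimal for one gap, in the sense that (i) holds with $c_{\rm F}=1$, violates Property 1 and has infinite competitive ratio.

Theorem 3 also determines how far a universal bound of the form in [1, Theorem 1] can be improved.

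**Corollary 3.** *Let $K\ge2$ and $c_{\rm F},c_{\rm D}>0$. In the regime (2), some procedure satisfies*

$$\bar d(\pi;\Delta,q)\le\frac{2\sigma^2}{\Delta^2}\Big(\sqrt{c_{\rm F}(1+p)}+\sqrt{c_{\rm D}q}\Big)^2\qquad\forall\,\Delta,q>0\tag{16}$$

*if and only if $c_{\rm D}\ge K$ and (15) holds.*

*Proof.* For sufficiency, use (5) and (12) with $\rho=1/c_{\rm D}$.

For necessity, letting $q\to\infty$ in (14) and (16) gives $c_{\rm D}\ge K$. Condition (ii) of Theorem 3 is immediate from (16). For each $q>0$ and all large $T$, we have $d(\Delta,1/4)\le d(\Delta,T^{-q})$. Letting $q\to0$ in (16) therefore gives condition (i). ∎

Round robin corresponds to the endpoint $(c_{\rm F},c_{\rm D})=(K,K)$ of this frontier, while the oracle in (14) has the pair $(1,K)$, which is infeasible. We can now prove the main result.

**Theorem 4** (Price of universality). *For every $K\ge1$, in the regime (2),*

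$$\min_\pi r(\pi)=2-\frac1K,$$

*and the minimum is attained by $\pi_\rho$ with $\rho=1/(2K-1)$.*

*Proof.* For this $\rho$, both $1/(1-(K-1)\rho)$ and $1/(K\rho)$ equal $2-1/K$. By (12), homogeneity and (6), for every profile and every $q>0$,

$$\bar d(\pi_\rho;\boldsymbol\Delta,q)\le\Big(2-\frac1K\Big)D_{\boldsymbol\Delta}(1+p,Kq)\le\Big(2-\frac1K\Big)\bar d^*(\boldsymbol\Delta,q).$$

The converse is trivial for $K=1$. Let $K\ge2$ and $r=r(\pi)<\infty$. By (14) with $s=1$, the bound (16) holds with $(c_{\rm F},c_{\rm D})=(r,rK)$. Then (15) gives $r\ge1+(K-1)/K$. ∎

The constant has a simple interpretation. With $d$ pulls, the oracle may spend all $d$ on one arm, or $d/K$ on each arm. Doing both takes $d+(K-1)d/K$ pulls.

## VI. Conclusions

We determined the first-order cost of detecting a change in a sub-Gaussian bandit without knowing the gaps or the latency level. Adaptive sampling lowers the competitive ratio from at least $K$ to $2-1/K$, and no further improvement is possible. We also found the exact constants with which the latency can be linear in $\log(T/\delta_{\rm F})$ and $\log(1/\delta_{\rm D})$.

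The asymptotic results hold for fixed gaps. Unlike the bounds in [1], Theorem 2 gives no guarantee when $\Delta_1^2/\sigma^2$ is small compared with $h/L$. It remains open whether the same ratio holds uniformly over vanishing gaps, or when the pre-change window is only of order $\log T$.

## Appendix A. Proof of Theorem 1

In all appendices, we rescale so that $\sigma=1$. In Appendices A and C, all rewards are Gaussian with unit variance, and all pre-change means are zero. Let $\mathcal F_n$ be generated by the first $n$ observations and the detector's randomization.

The proof combines the disjoint-window argument of [13], [2] with the classical idea of passing through an intermediate law [14]. We use the following form of the standard change of measure by Hölder's inequality.

**Lemma 1.** *Let $P$ and $Q$ be the laws of one detector in two Gaussian environments. Let $b_n$ be the mean of arm $A_n$ at step $n$ under $Q$ minus its mean under $P$. If $\zeta$ is a bounded stopping time, $E\in\mathcal F_\zeta$, and $\frac12\sum_{n\le\zeta}b_n^2\le V$ on $E$, then*

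$$\sqrt{\log(1/Q(E))}\le\sqrt{\log(1/P(E))}+\sqrt V.$$

*Proof.* Let $\xi_n$ be the standard Gaussian noise under $P$. Set $Y=-\sum_{n\le\zeta}b_n\xi_n$ and $\Sigma=\frac12\sum_{n\le\zeta}b_n^2$. On $\mathcal F_\zeta$, the likelihood ratio is $\Lambda=dP/dQ=e^{Y+\Sigma}$.

Since $b_n$ is predictable, optional stopping gives $\mathbb E_P[e^{\theta Y-\theta^2\Sigma}]=1$ for $\theta>0$. Therefore $\mathbb E_P[\mathbf 1_E\Lambda^\theta]\le e^{\theta(1+\theta)V}$. By Hölder's inequality,

$$P(E)\le\mathbb E_P[\mathbf 1_E\Lambda^{-1}]^{\frac{\theta}{1+\theta}}\ \mathbb E_P[\mathbf 1_E\Lambda^{\theta}]^{\frac1{1+\theta}}\le Q(E)^{\frac\theta{1+\theta}}e^{\theta V}.$$

Thus $\log(1/Q(E))\le(1+1/\theta)\log(1/P(E))+(1+\theta)V$. Minimizing over $\theta$ completes the proof. ∎

Consider the $J$ disjoint windows of length $d$ that start at $m+1+id$, for $0\le i<J$. Their starting points are all at most $T-d$. By validity, one of these starting points, say $\nu$, satisfies

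$$\mathbb P_\infty(\nu\le\tau<\nu+d)\le\delta_{\rm F}/J.\tag{17}$$

Let $x=\sqrt{2u/d}$, and let $R$ be the law under which every arm moves to mean $x$ at time $\nu$. Lemma 1 with $P=R$, $Q=\mathbb P_\infty$ and $V=x^2d/2=u$ shows that $R(\nu\le\tau<\nu+d)\le1/4$. Also $R(\tau<\nu)=\mathbb P_\infty(\tau<\nu)\le1/4$. Hence

$$R(\tau\ge\nu+d)\ge1/2.$$

Let $N_a$ be the number of pulls of arm $a$ in this window. For a cyclic shift $\phi$ of $\{1,\dots,K\}$, define

$$V_\phi:=\frac12\sum_aN_a(\Delta_{\phi(a)}-x)_+^2.$$

Since $\sum_aN_a=d$, the average of $V_\phi$ over the $K$ shifts is the constant

$$V:=\frac d{2K}\sum_a(\Delta_a-x)_+^2=\frac1K\sum_a\Big(\Delta_a\sqrt{d/2}-\sqrt u\Big)_+^2.$$

On every outcome, some shift has $V_\phi\le V$. So there is a fixed $\phi$ for which $E=\{\tau\ge\nu+d,\ V_\phi\le V\}\in\mathcal F_{\nu+d-1}$ has $R(E)\ge1/(2K)$.

Let $Q$ be the law under which arm $a$ moves to mean $\max\{x,\Delta_{\phi(a)}\}$ at time $\nu$. This environment is in $\mathcal E(\boldsymbol\Delta)$, so $Q(E)\le\delta_{\rm D}$. Lemma 1 with $P=R$ gives

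$$\sqrt{\log(1/\delta_{\rm D})}\le\sqrt{\log(2K)}+\sqrt V.$$

Thus $KV\ge v$, which by (4) means that $d\ge D_{\boldsymbol\Delta}(u,v)$. ∎

*Proof of (7).* Let $d=d(\Delta,T^{-q})$. We may assume that $d=\mathcal O(\log T)$. Choose $\nu$ as in (17), and let $R$ move only arm 1, to mean $\Delta$, at time $\nu$. For large $T$, we have $R(\nu\le\tau<\nu+d)\ge1-\delta_{\rm F}-T^{-q}\ge1/2$. Round robin pulls arm 1 at most $\lceil d/K\rceil$ times in the window. Lemma 1 then gives

$$\sqrt{\log(J/\delta_{\rm F})}\le\sqrt{\log2}+\Delta\sqrt{\lceil d/K\rceil/2},$$

and (7) follows. ∎

## Appendix B. Proof of Theorem 2

Consider a cycle during which each arm $a$ has a fixed law, with mean $\mu_a$. We may generate its rewards by drawing $L$ independent samples for each arm in advance, and revealing them as the arm is pulled. Using all $L$ samples, define

$$Z_a:=\max_{1\le n\le L}\frac n2(\bar X_{a,n}-\mu_a)^2.$$

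These variables are independent across arms and cycles, and independent of the history before the cycle. By sub-Gaussianity and the union bound, $\mathbb P(Z_a\ge z)\le2Le^{-z}$.

**Lemma 2.** *A sum of $N$ such variables is at least $(\sqrt y+\sqrt{N\omega})^2$ with probability at most $e^{-y}$, for any $y>0$.*

*Proof.* Each variable is stochastically dominated by $\log(2L)$ plus a unit exponential variable. So for $0<\theta<1$,

$$\mathbb E[e^{\theta Z_a}]\le\frac{(2L)^\theta}{1-\theta}\le\exp\Big(\frac{\omega\theta}{1-\theta}\Big).$$

Apply the Chernoff bound with $\theta=\sqrt y/(\sqrt y+\sqrt{N\omega})$. ∎

Define the event

$$B(\delta):=\{|\hat\mu_a-\mu_{0,a}|\le\varepsilon(\delta)\text{ for all }a\}.$$

It depends only on the pre-change window, and has probability at least $1-\delta/2$.

We first bound the false alarm probability. Under $\mathbb P_\infty$, condition on a pre-change window in $B(\delta_{\rm F})$. Then $G_a\le Z_a$ in every cycle. Since $h=(\sqrt g+\sqrt{K\omega})^2$, Lemma 2 shows that a cycle succeeds with conditional probability at most $e^{-g}$, given the past. The conditional mean of $e^{gS_k-1}$ is therefore at most $2/e<1$.

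Consequently, for each $i$, the process $\exp\sum_{r=i}^k(gS_r-1)$, $k\ge i$, is a nonnegative supermartingale started from one. We have $C_k=\max_{i\le k}\sum_{r=i}^k(gS_r-1)$, and $\beta$ is increasing. Ville's inequality and the union bound give

$$\mathbb P_\infty(\tau<\infty)\le\frac{\delta_{\rm F}}2+\sum_{i\ge1}e^{-\beta(i)}=\frac{\delta_{\rm F}}2+\frac{\delta_{\rm F}}4\sum_{i\ge1}\frac1{i\log^2(ei)}\le\delta_{\rm F}.$$

Next, we bound the latency. The key step is the following deterministic property of the sampling rule.

**Lemma 3.** *Consider a cycle of length $\ell>K$. There is a moment in it at which every arm satisfies $G_a<h$ and $N_a\ge(\ell-K)W_a$.*

*Proof.* Write $N_a(i)$, $G_a(i)$ and $W_a(i)$ for the values after $i$ pulls of the cycle. For $K\le i<\ell$, the cycle has not ended, so $\sum_aG_a(i)<h$ and $\sum_aW_a(i)\le1$. Define

$$\eta:=\min_{K\le i<\ell}\ \max_a\frac{W_a(i)}{N_a(i)}.$$

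Suppose that arm $a$ is pulled more than once. Just before its last pull, its count was $N_a(\ell)-1$ and its index was at least $\eta$. Since $W_a$ is nondecreasing within the cycle,

$$(N_a(\ell)-1)\,\eta\le W_a(\ell-1).$$

This also holds trivially for arms pulled only once. Summing over $a$ gives $(\ell-K)\eta\le1$. The moment $i$ that attains $\eta$ therefore has the required properties. ∎

Fix an environment in $\mathcal E(\boldsymbol\Delta)$, and label its arms so that $|\mu_{1,a}-\mu_{0,a}|\ge\Delta_a$. Let $w:=1-(K-1)\rho$.

**Lemma 4.** *On $B(\delta_{\rm D})$, consider a cycle of length $\ell$ that starts at or after $\nu$. For every arm $a$,*

$$\tilde\Delta_a\sqrt{(\ell-K)/2}\le\sqrt{h/w}+\sqrt{Z_a/\rho}.\tag{18}$$

*If $\rho<1/K$, then also*

$$\tilde\Delta_a^2(\ell-K)/2\le h/(1-K\rho)+Z_a/\rho.\tag{19}$$

*Proof.* The case $\ell=K$ is trivial. Otherwise, consider the moment given by Lemma 3, and put $n=N_a$ and $y=G_a/h\in[0,1)$. By the triangle inequality and (8),

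$$\begin{aligned}\Delta_a&\le|\mu_{1,a}-\bar X_{a,n}|+|\bar X_{a,n}-\hat\mu_a|+|\hat\mu_a-\mu_{0,a}|\\&\le\sqrt{2Z_a/n}+\sqrt{2hy/n}+\varepsilon(\delta_{\rm F})+\varepsilon(\delta_{\rm D}).\end{aligned}$$

Since $n\ge(\ell-K)W_a$, we obtain

$$\tilde\Delta_a\sqrt{\frac{\ell-K}2}\le\frac{\sqrt{hy}+\sqrt{Z_a}}{\sqrt{(1-K\rho)y+\rho}}.$$

The quantity under the root in the denominator is at least $\rho$, and also at least $wy$. This gives (18). The Cauchy–Schwarz inequality gives

$$(\sqrt{hy}+\sqrt{Z_a})^2\le\big((1-K\rho)y+\rho\big)\Big(\frac h{1-K\rho}+\frac{Z_a}\rho\Big),$$

which proves (19). ∎

Now fix $\nu\in\{m+1,\dots,T-d\}$. Number the cycles that start at or after $\nu$ by $k=1,2,\dots$, with lengths $\ell_k$ and variables $Z_{k,a}$. By Lemma 2, the event

$$\mathcal G:=B(\delta_{\rm D})\cap\Big\{\sum_{k\le\bar N}\sum_aZ_{k,a}<v\Big\}$$

has probability at least $1-\delta_{\rm D}$. It suffices to show that $\tau\ge\nu+d$ is impossible on $\mathcal G$.

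Suppose that $\tau\ge\nu+d$, and let $N$ of these cycles end by step $\nu+d-1$. At most $2L$ steps of the window lie outside them, so $\sum_{k\le N}\ell_k\ge d-2L$. In particular $N\ge1$, because $t>0$.

Each failure lasts $L$ steps, so at most $d/L$ of the $N$ cycles are failures. As no alarm is raised at the end of the last of these cycles, (9) implies

$$g(N-d/L)-N<\beta(T).$$

Since $g\ge2$, this gives $N\le\bar N$. Hence $\sum_{k\le N}(\ell_k-K)\ge t$ and $hN\le u$.

Taking the Euclidean norm of (18) over $k\le N$, we find that on $\mathcal G$, for every $a$,

$$\tilde\Delta_a\sqrt{t/2}\le\sqrt{u/w}+\Big(\frac1\rho\sum_{k\le N}Z_{k,a}\Big)^{1/2}.$$

The left side of (10) is therefore at most $\rho^{-1}\sum_{k\le N}\sum_aZ_{k,a}<v/\rho$. If $\rho<1/K$, summing (19) over $k\le N$ gives the same bound for the left side of (11). Either way, the hypothesis of the theorem is contradicted. ∎

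## Appendix C. Proof of Theorem 3

Let $T$ be large and $n=d(\Delta_0,1/4)$, so that $n=\mathcal O(\log T)$ by (i). Put $J=\lfloor(T-m-1)/n\rfloor$. As in (17), choose $\nu\in\{m+1,\dots,T-n\}$ with

$$\mathbb P_\infty(\nu\le\tau<\nu+n)\le\delta_{\rm F}/J.$$

Let $R$ be the law under which only arm 1 changes, moving to mean $\Delta_0$ at time $\nu$. In this appendix, $N_a(i)$ is the number of pulls of arm $a$ at steps $\nu,\dots,\nu+i-1$. Define

$$n_0:=\Big\lfloor\frac2{\Delta_0^2}\Big(\sqrt{\log(J/\delta_{\rm F})}-\sqrt{\log4}\Big)^2\Big\rfloor,\qquad\lambda_0:=\frac{2(1+p)}{\Delta_0^2}.$$

Then $n_0/\log T\to\lambda_0$.

We first show that, under $R$, the detector must concentrate on arm 1. Consider the event

$$E_0:=\{\nu\le\tau<\nu+n,\ N_1(\tau-\nu+1)\le n_0\}.$$

Apply Lemma 1 with $P=R$, $Q=\mathbb P_\infty$, $\zeta=\min\{\tau,\nu+n-1\}$ and $V=\Delta_0^2n_0/2$. This gives $R(E_0)\le1/4$. We also have $R(\tau<\nu)\le\delta_{\rm F}\le1/4$, and $R(\tau\ge\nu+n)\le1/4$ by the definition of $n$.

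Thus, with $R$-probability at least $1/4$, we have $\tau=\nu+\ell$ for some $\ell<n$ with $N_1(\ell)\ge n_0$. In that case $\ell\ge n_0$, and some arm $j\ne1$ has $N_j(\ell)\le(\ell-n_0)/(K-1)$. There are at most $Kn$ pairs $(\ell,j)$. So there are deterministic $\ell\in[n_0,n)$ and $j\ne1$ such that

$$E:=\Big\{\tau\ge\nu+\ell,\ N_j(\ell)\le\frac{\ell-n_0}{K-1}\Big\}\in\mathcal F_{\nu+\ell-1}\qquad\text{has}\qquad R(E)\ge\frac1{4Kn}.$$

By (i), we can pass to a subsequence of horizons along which $\ell/\log T\to\lambda\in[\lambda_0,c_{\rm F}\lambda_0]$.

Next, we hide a second change on arm $j$. Fix any $\Delta>0$, and note that the choices above do not depend on it. Let $Q$ be the law under which, at time $\nu$, arm 1 moves to mean $\Delta_0$ and arm $j$ moves to mean $\Delta$. This environment is in $\mathcal E(\Delta)$, and it differs from $R$ only on arm $j$. By Lemma 1 with $P=R$,

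$$\sqrt{\log\frac1{Q(\tau\ge\nu+\ell)}}\le\sqrt{\log\frac1{Q(E)}}\le\sqrt{\log(4Kn)}+\Delta\sqrt{\frac{\ell-n_0}{2(K-1)}}.$$

Here $\log(4Kn)=o(\log T)$. So for every

$$q>q_0:=\frac{\Delta^2(\lambda-\lambda_0)}{2(K-1)},$$

we have $Q(\tau\ge\nu+\ell)>T^{-q}$ for all large $T$ in the subsequence. Since $\nu\le T-\ell$, condition (1) fails for $d=\ell$, and hence $\bar d(\pi;\Delta,q)\ge\lambda$.

Combining this with (ii) and letting $q\downarrow q_0$, we obtain

$$\sqrt\lambda\le\frac{\sqrt{2C}}\Delta+\sqrt{\frac{c_{\rm D}(\lambda-\lambda_0)}{K-1}}.$$

Finally, letting $\Delta\to\infty$ gives

$$\frac{K-1}{c_{\rm D}}\le1-\frac{\lambda_0}\lambda\le1-\frac1{c_{\rm F}},$$

which is (15). ∎
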